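# The Price of Small Weights in Model-based Neural Networks: One Iteration per Factor of $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for unfolded ISTA and ADMM networks grow with the product of the $L_\infty$ norms of the weights, which suggests keeping these norms small. The cost of this restriction in accuracy has been unknown. We determine it for the recovery of an $n$-dimensional signal with independent entries from noisy, incoherent, orthogonal measurements. A network of any depth and width with path norm at most $n^{1/2-\varepsilon}$ does no better than entrywise denoising of $A^Ty$. For stable networks of any fixed depth, which include all networks of linear width and bounded spectral norms, the best loss under the norm budget $n^\alpha$ is a staircase in $\alpha$. For $(k-1)/2<\alpha<k/2$ and depth at least $k$, it converges to the loss of exactly $k$ iterations of Bayes-optimal orthogonal approximate message passing. A network with the classical ISTA weights attains this value, and stability cannot be dropped beyond the first step. Consequently, for every $k$ there is an accuracy that can be learned from a nearly linear number of samples, whereas path-norm bounds certify no stable network of that accuracy with fewer than $n^{k-o(1)}$ samples.

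## 1 Introduction

Model-based networks turn the iterations of a recovery algorithm into layers with trainable weights (Gregor & LeCun, 2010; Monga et al., 2021). Two standard examples come from the iterative shrinkage and thresholding algorithm (ISTA) and the alternating direction method of multipliers (ADMM). They are used because they combine accurate recovery with modest training sets.

Shultzman et al. (2023) studied the second property. For weight matrices with $\|W^l\|_\infty\le B_l$ and $m$ training samples, they gave bounds on the generalization error (GE) whose leading term is proportional to $\prod_l B_l/\sqrt m$. They also gave bounds on the estimation error (EE), and proposed a design rule that limits $B_l$.

Neither error says whether a class contains a good estimator. That is measured by the approximation error, the smallest expected loss in the class. The issue is pressing here because the ISTA matrix $I-A^TA$ typically has bounded spectral norm but $L_\infty$ norm of order $\sqrt n$. One might hope that learned weights, or many layers of smaller norm, reach the same accuracy more cheaply. We show that for stable networks they cannot, and we compute what each norm budget buys.

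### 1.1 Our Contributions

We measure networks by their path norm, which never exceeds the product of the $L_\infty$ norms of their layers.

- **Arbitrary networks.** Below the inverse coherence of the sensing matrix, no network improves on a scalar denoiser applied to $A^Ty$ (Theorem 1). Depth, width and spectral norms are unrestricted.
- **The trade-off at every polynomial scale.** For stable networks, each factor of $\sqrt n$ in the path norm buys exactly one iteration of message passing, however many layers are used (Theorems 2 and 3). This holds for deterministic sensing matrices and every Lipschitz per-coordinate loss.
- **Necessity of stability.** An unstable network can beat the second step of the staircase (Proposition 2).
- **Norm-based certificates.** They can overestimate the number of required samples by an arbitrarily large power of $n$. No choice of stable network removes this gap (Theorem 4).

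### 1.2 Related Work

Bounds in terms of row-wise $L_1$ norms and path norms appear in Bartlett & Mendelson (2002), Neyshabur et al. (2015) and Golowich et al. (2018). For unfolded networks there are also bounds based on parameter counts (Behboodi et al., 2020; Schnoor et al., 2021); see Chou et al. (2026) for a survey. Limitations of norm-based bounds were documented by Nagarajan & Kolter (2019) and Gonon et al. (2024).

Lower bounds on the norm needed for approximation are known for worst-case smooth functions, through capacity arguments (Jiao et al., 2023), and for shallow networks (Parkinson et al., 2024). Our targets have only $O(n^2)$ parameters, yet we obtain tight lower bounds of every polynomial order, at every fixed depth. We are not aware of an earlier result of this kind.

The iteration that attains our bounds is turbo compressed sensing (Ma et al., 2015), a case of orthogonal or vector approximate message passing (Ma & Ping, 2017; Rangan et al., 2019). Its state evolution is known for rotationally invariant matrices and for structured matrices with random signs (Dudeja et al., 2022). Unfolded message passing was studied by Borgerding et al. (2017) and Karan et al. (2024).

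Message passing is optimal for a given number of iterations within classes of iterative algorithms (Celentano et al., 2020; Montanari & Wu, 2022; Dudeja et al., 2024). Those algorithms multiply by the data matrix or by functions of it. Here the weights are arbitrary, and the resource is their norm.

Our proofs combine Stein kernels with a Poincaré inequality applied to derivatives, in the spirit of Chatterjee (2009). Lemma 3 is related to the freeness of Fourier matrices from independent diagonal matrices (Tulino et al., 2010).

We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_\sigma$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest $L_1$ norm of a row. Entrywise absolute values and powers are denoted by $|M|$ and $M^{\circ j}$. The matrix $I_S$ projects onto the coordinates in $S$.

## 2 Preliminaries

### 2.1 Network Architecture

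We observe $y=Ax+e\in\mathbb R^{n_y}$ and wish to recover $x\in\mathbb R^n$. Put
$$b=A^Ty,\qquad C=I-A^TA,\qquad \mu=\max_{a,c}|C_{ac}|.$$
We call $\mu$ the coherence. Limits are taken along a sequence of deterministic matrices with $n\to\infty$. The following assumption holds throughout.

**Assumption 1.** The ratio $\delta=n_y/n\in(0,1)$ is fixed, $AA^T=\delta^{-1}I$, and $\mu\to0$. The entries of $x$ are independent copies of a fixed, nonconstant, zero-mean variable $X\in[-1,1]$. The noise $e\sim N(0,\sigma^2\delta^{-1}I)$ is independent of $x$, with $\sigma>0$ fixed.

Sparse signals correspond to $X$ having an atom at zero. For an example of $A$, take $\delta n$ random rows of an orthogonal matrix with entries $O(n^{-1/2})$, such as a Hadamard, Hartley or cosine transform, and scale them by $\delta^{-1/2}$. Hoeffding's inequality gives $\mu=O(\sqrt{\log n/n})$ with high probability.

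A network of depth $L$ is given by
$$h^0=b,\qquad h^l=\phi^l(W^lh^{l-1}),\qquad h=h^L\in[-1,1]^n. \tag{1}$$
The widths are arbitrary. Every neuron has its own 1-Lipschitz scalar activation, and those of the last layer take values in $[-1,1]$. Biases are part of the activations, and identity neurons provide skip connections. Weights and activations may depend on $A$ and on the data distribution in any way. The *path norm* is
$$P(h)=\big\|\,|W^L|\cdots|W^1|\,\big\|_\infty\le\prod_{l=1}^L\|W^l\|_\infty .$$

The ISTA networks of Shultzman et al. (2023) compute $h_I^0=\mathcal S_\lambda(b)$ and $h_I^l=\mathcal S_\lambda(W^lh_I^{l-1}+b)$, where $\mathcal S_\lambda$ is soft thresholding. Carrying $b$ through identity neurons and clipping the output puts them in the form (1). Each layer turns a path norm $p$ into at most $B_lp+1$, so
$$P\le (L+1)\prod_{l=1}^L\max\{1,B_l\}. \tag{2}$$
The same bound holds for their ReLU networks. For their ADMM networks with step size $\gamma$, the analogous recursion gives $P\le\prod_l(1+2\gamma)(B_l+2)$.

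**Definition 1.** For $K\ge1$, a network is *$K$-stable* if $\|W^l\|_\sigma\le K$ for all $l$, and all but at most $Kn$ of its activations are $C^2$ with $|\phi''|\le K$.

The condition on activations is void for networks with at most $Kn$ neurons. Smooth networks may be arbitrarily wide.

### 2.2 Generalization, Estimation and Approximation Errors

Let $\ell:[-1,1]^2\to\mathbb R$ be continuous, and Lipschitz in its first argument. The absolute and squared losses are examples. The expected loss is
$$L_{\mathcal D}(h)=\frac1n\sum_{j=1}^n\mathbb E\,\ell(h_j,x_j).$$
Let $L_S(h)$ be its empirical version on $m$ independent samples, and let $\hat h$ be an empirical risk minimizer (ERM) over a class $\mathcal H$. The GE is $\mathcal G(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}(L_{\mathcal D}(h)-L_S(h))$. The approximation error $\mathcal A(\mathcal H)$ and the EE $\mathcal E(\mathcal H)$ are defined by
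$$\mathcal A(\mathcal H)=\inf_{h\in\mathcal H}L_{\mathcal D}(h),\qquad L_{\mathcal D}(\hat h)=\mathcal A(\mathcal H)+\mathcal E(\mathcal H).$$

### 2.3 The Reference Iteration

Let $\beta=1/\delta-1$. Let $\Xi$ be $X$ plus independent $N(0,\sigma^2)$ noise, and put $s_0=\operatorname{Var}\Xi$. For $k\ge1$ define
$$v_k=\beta s_{k-1},\qquad R_k=\Xi+\Gamma_k,\qquad J_k=\mathbb E\,\psi_k(R_k)^2,\qquad s_k=\frac1{J_k}-v_k .$$
Here $\Gamma_k\sim N(0,v_k)$ is independent of $(X,\Xi)$, and $-\psi_k$ is the logarithmic derivative of the density of $R_k$. With $f_k(r)=r-\psi_k(r)/J_k$, Bayes-optimal orthogonal message passing reads
$$r^1=b,\qquad r^{k+1}=Cf_k(r^k)+b. \tag{3}$$
This is ISTA with the soft threshold replaced by $f_k$. The loss associated with $k$ iterations is the scalar Bayes risk
$$L_k^*=\mathbb E\min_{t\in[-1,1]}\mathbb E[\ell(t,X)\mid R_k].$$

Since $R_k$ is not Gaussian, the Cramér–Rao inequality gives $s_1<s_0$. The strict form of Stam's inequality (Blachman, 1965) shows that $1/J-v$ is positive and strictly increasing in $v$. Hence $v_1>v_2>\cdots$, and for the squared loss $L_1^*>L_2^*>\cdots$.

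## 3 Approximation Error Bounds: Arbitrary Networks

The value $L_1^*$ is approached by one scalar function applied to each entry of $b$. Our first result shows that small weights add nothing to it. All proofs are in the supplementary material.

**Theorem 1 (Networks of small norm).** *Every sequence of networks, of any depths and widths, with $\mu P(h)\to0$ satisfies*
$$\liminf_{n\to\infty}L_{\mathcal D}(h)\ge L_1^*.$$

The design rule of Shultzman et al. (2023) implies $B_l\le1+\lambda\sqrt m/B_0$, where $B_0$ bounds the $L_1$ norm of $\mathcal S_\lambda(b)$. That norm is typically of order $n$ in our model. For fixed $L$ and $\lambda$ and $m=O(B_0^2)$, the rule and (2) give $P=O(1)$. By Theorem 1, no training procedure can then make the network asymptotically better than entrywise denoising.

## 4 Approximation Error Bounds: Stable Networks

We now turn to larger budgets. The next theorem is our main result.

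**Theorem 2 (The norm limits the number of iterations).** *Fix $k,L\ge1$. Consider $K$-stable networks of depth $L$, where $K$ may depend on $n$. Suppose that $K^t\mu^k(1+P(h))\to0$ for every fixed $t$. Then*
$$\liminf_{n\to\infty}L_{\mathcal D}(h)\ge L_k^*.$$
*In particular, for constant $K$ it suffices that $P(h)=o(\mu^{-k})$.*

The depth may be much larger than $k$, and the norm may be distributed over layers and neurons in any way.

The proof constructs a random matrix $Z^k$, a product in which $k$ copies of $C$ alternate with centered diagonal matrices. An estimator can improve on $L_k^*$ only if its Jacobian correlates with $Z^k$. A neuron can achieve this only by placing total weight of order $1/\mu$ on neurons that correlate with $Z^{k-1}$. Induction then gives the cost $\mu^{-k}$.

The iteration (3) provides the matching upper bound.

**Proposition 1.** *For every $k\ge1$ and $\varepsilon>0$ there is a constant $K$ and a sequence of $K$-stable networks of depth $k$ and width at most $2n$ with*
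$$P(h)=O(n^{(k-1)/2}),\qquad \limsup_{n\to\infty}L_{\mathcal D}(h)\le L_k^*+\varepsilon .$$

**Theorem 3 (Exact approximation error).** *Suppose $\mu=n^{-1/2+o(1)}$, and let $K\to\infty$ with $K=n^{o(1)}$. Fix $L\ge k\ge1$. Let $\mathcal H_\alpha$ be the class of $K$-stable networks of depth $L$ with $P(h)\le n^\alpha$. Then*
$$\lim_{n\to\infty}\mathcal A(\mathcal H_\alpha)=L_k^*\qquad\text{for}\qquad \frac{k-1}2<\alpha<\frac k2 .$$

For such matrices, consider an $L$-layer ISTA, ADMM or ReLU network with bounded spectral norms and $B_l\le n^a$, where $a\ge0$. By Theorem 2 it is worth at most $\lfloor2aL\rfloor+1$ iterations of (3).

Unlike the first step of the staircase, the second requires stability.

**Proposition 2 (Stability is needed).** *Let $n$ be a power of two and let $C$ be the normalized Sylvester–Hadamard matrix, so that $\delta=1/2$ and $\mu=n^{-1/2}$. Let $\ell$ be the squared loss, let $\mathbb EX^3\ne0$, and let $\sigma$ be a sufficiently large constant. There are networks of depth three and width $O(n^2)$ with*
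$$P(h)=O(\sqrt n\log n),\qquad\limsup_{n\to\infty}L_{\mathcal D}(h)<L_2^*.$$

## 5 Consequences for Generalization Bounds

The large norms required by Theorem 2 do not prevent generalization on this problem. Put $\eta_k(r)=\mathbb E[X\mid R_k=r]$. Let $\mathcal F_k$ be the class of networks
$$z^1=b,\qquad z^{l+1}=W^lf_l(z^l)+b\quad(1\le l\le k),\qquad h=\eta_{k+1}(z^{k+1}),$$
whose $kn^2$ weights are constrained only by $\|W^l\|_\sigma\le\max\{1,\beta\}$.

**Theorem 4 (Generalization and its certificate).** *Fix $k\ge1$ and let $\ell$ be the squared loss.*

1. *For $m\ge n$, we have $\mathcal G(\mathcal F_k)=O\big(\sqrt{(n/m)\log(2m/n)}\big)$. If $m/n\to\infty$, the ERM over $\mathcal F_k$ has expected loss at most $(L_k^*+L_{k+1}^*)/2$ with probability tending to one.*
2. *For all constants $K,L$ there is $c>0$ such that, for large $n$, every $K$-stable network of depth $L$ with expected loss at most $(L_k^*+L_{k+1}^*)/2$ has $P(h)\ge c\mu^{-k}$.*

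Suppose $\mu=n^{-1/2+o(1)}$. Then $P(h)/\sqrt m$ can be below one for a network as in part 2 only if $m\ge n^{k-o(1)}$. For $k\ge3$, this exceeds even the number of parameters of $\mathcal F_k$. The same conclusion applies to the norm products in the leading terms of Shultzman et al. (2023). We make no claim about their data-dependent correction terms.

## 6 Conclusion

We determined the approximation error of norm-bounded stable networks for recovery from incoherent orthogonal measurements. The exponent of the path norm counts message passing iterations, and the ISTA weights use this budget optimally. The results favor constraining spectral norms rather than $L_\infty$ norms in this setting.

Our analysis assumes orthogonal rows and independent signal entries, and Theorem 2 assumes fixed depth. General spectra, growing depth, and the shape of the transitions at $P\asymp n^{k/2}$ remain open.

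## References

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

A. Behboodi, H. Rauhut and E. Schnoor. Compressive sensing and neural networks from a statistical learning perspective. arXiv:2010.15658, 2020.

N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory*, 1965.

M. Borgerding, P. Schniter and S. Rangan. AMP-inspired deep networks for sparse linear inverse problems. *IEEE Trans. Signal Process.*, 2017.

M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.

L. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

H.-H. Chou, J. Maly and H. Rauhut. Compressive sensing: introduction and relations to deep learning. arXiv:2608.24211, 2026.

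R. Dudeja, S. Liu and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.

R. Dudeja, S. Sen and Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753, 2022.

N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

A. Gonon, N. Brisebarre, E. Riccietti and R. Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. *ICLR*, 2024.

K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

Y. Jiao, Y. Wang and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Appl. Comput. Harmon. Anal.*, 2023.

A. Karan, K. Shah, S. Chen and Y. C. Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. arXiv:2409.12947, 2024.

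M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

J. Ma, X. Yuan and L. Ping. Turbo compressed sensing with partial DFT sensing matrix. *IEEE Signal Process. Lett.*, 2015.

V. Monga, Y. Li and Y. C. Eldar. Algorithm unrolling: interpretable, efficient deep learning for signal and image processing. *IEEE Signal Process. Mag.*, 2021.

A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*, 2019.

B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.

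S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

E. Schnoor, A. Behboodi and H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364, 2021.

A. Shultzman, E. Azar, M. R. D. Rodrigues and Y. C. Eldar. Generalization and estimation error bounds for model-based neural networks. *ICLR*, 2023.

A. Tulino, G. Caire, S. Shamai and S. Verdú. Capacity of channels with frequency-selective and time-selective fading. *IEEE Trans. Inf. Theory*, 2010.

D. Zimmermann. Logarithmic Sobolev inequalities for mollified compactly supported measures. *J. Funct. Anal.*, 2013.

## A Supplementary Material

Put $G=A^TA=I-C$. Since $G^2=G/\delta$ and $\operatorname{tr}G=n$,
$$CG=-\beta G,\qquad\|C\|_\sigma=\max\{1,\beta\},\qquad\|C\|_F^2=\beta n .$$
We may take $e=\sigma Az$ with $z$ standard Gaussian. Then $b=G\xi$, where $\xi=x+\sigma z$ has independent entries distributed as $\Xi$. Moreover,
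$$L_{\mathcal D}(h)=\frac1n\sum_j\mathbb E\,\tilde\ell(h_j,\xi_j),\qquad\tilde\ell(t,u)=\mathbb E[\ell(t,X)\mid\Xi=u].$$
The function $\tilde\ell$ is bounded and Lipschitz, because its $u$-derivative is a conditional covariance with $X/\sigma^2$. The symbols $\nabla$ and $\nabla_b$ denote Jacobians with respect to $\xi$ and $b$.

A compactly supported law on $\mathbb R$ convolved with a Gaussian satisfies a logarithmic Sobolev inequality (Zimmermann, 2013). Hence $\xi$ has dimension-free Gaussian concentration and satisfies $\operatorname{Var}F\le c_P\,\mathbb E\|\nabla F\|^2$ with $c_P$ independent of $n$ (Ledoux, 2001). Applying the latter to $F$ and $(F-\mathbb EF)^2$, and using Cauchy–Schwarz, gives
$$\mathbb E(F-\mathbb EF)^4\le25c_P^2\,\mathbb E\|\nabla F\|^4 \tag{4}$$
for Lipschitz $F$.

### A.1 Scalar Identities

In this subsection $\xi$ and $g$ are scalars. Let $p$ be the density of $\Xi$ and $\psi=-p'/p$. For a given $k\ge1$, abbreviate $v=v_k$, $s=s_k$, $J=J_k$, $R=R_k$, and put $w=\sigma^2+v$. Tweedie's formula gives
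$$\mathbb E[X\mid\Xi=\xi]=\xi-\sigma^2\psi(\xi),\qquad\eta_k(r)=r-w\psi_k(r),\qquad\mathbb E[\Xi\mid R=r]=r-v\psi_k(r). \tag{5}$$
The derivatives of $\eta_k$ are constant multiples of conditional cumulants of $X$. Thus $f_k'$ and $f_k''$ are bounded. Since $\mathbb E\psi_k(R)=0$ and $\mathbb E\psi_k'(R)=J$, we have $\mathbb Ef_k(R)=\mathbb Ef_k'(R)=0$.

For functions $\zeta(\xi,g)$, define
$$\mathcal T\zeta=\Big(\psi(\xi)-\frac gv\Big)\zeta-\partial_\xi\zeta+\partial_g\zeta .$$
In the coordinates $(r,\xi)$ with $r=\xi+g$, this is
$$\mathcal T\zeta=-\frac{\partial_\xi(q\zeta)}q,\qquad q(r,\xi)=p(\xi)e^{-(r-\xi)^2/2v}. \tag{6}$$
The conditional density of $\Xi$ given $R=r$ is proportional to $q(r,\cdot)$.

**Lemma 1 (Stein kernels).** *There are bounded $C^1$ functions $\kappa_0(\xi)$ and $\kappa_k(\xi,g)$ with bounded gradients such that*
$$\psi\kappa_0-\kappa_0'=\xi,\qquad\mathbb E\kappa_0(\Xi)=s_0,$$
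$$\mathcal T\kappa_k=v\psi_k(\xi+g)-g,\qquad\mathbb E[\kappa_k(\Xi,\Gamma_k)\mid R]=\operatorname{Var}(\Xi\mid R),\qquad\mathbb E\kappa_k(\Xi,\Gamma_k)=vJs.$$

*Proof.* Set
$$\kappa_k=\frac1{q(r,\xi)}\int_\xi^\infty\big(t-\mathbb E[\Xi\mid R=r]\big)q(r,t)\,dt .$$
The formula for $\mathcal T\kappa_k$ follows from (5) and (6). The conditional mean follows by integration by parts, and its expectation is $\mathbb E(v\psi_k(R)-\Gamma_k)^2=v-v^2J=vJs$.

Put $\vartheta=v/w$, $\tau^2=\sigma^2\vartheta$ and $\omega=\xi-(1-\vartheta)r$. Given $(X,R)$, the variable $\Xi-(1-\vartheta)R$ is $N(\vartheta X,\tau^2)$. Integrating each Gaussian component gives
$$\kappa_k=\tau^2+\vartheta\tau\,\mathbb E\Big[(X-\eta_k(r))\,\mathsf m\Big(\frac{\omega-\vartheta X}\tau\Big)\,\Big|\,\Xi=\xi\Big],\qquad\mathsf m(t)=e^{t^2/2}\int_t^\infty e^{-u^2/2}du .$$
Because $\mathbb E[X-\eta_k(R)\mid R]=0$, the formula also holds with $-\mathsf m(-t)$ in place of $\mathsf m(t)$.

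Use the first form when $\omega\ge0$ and the second when $\omega\le0$. Both $\mathsf m$ and $\mathsf m'$ are bounded on $[-1/\tau,\infty)$. Differentiating the conditional law in $\xi$ contributes a covariance with $X/\sigma^2$. Hence $\kappa_k$ and its gradient are bounded.

For $\kappa_0=p(\xi)^{-1}\int_\xi^\infty tp(t)\,dt$, the same argument applies with $\vartheta=1$, $\tau=\sigma$, $\omega=\xi$, and $0$ in place of $\eta_k$. ∎

Define
$$d_0=s_0-\kappa_0,\qquad d_k=\frac{\kappa_k}{v^2J}-\frac sv,\qquad a_k=-s-vd_k .$$
Then $d_0$ and $d_k$ have mean zero in the scalar model, and
$$f_k(\xi+g)-\xi=\big(\psi(\xi)a_k-\partial_\xi a_k\big)+\big(gd_k-v\,\partial_gd_k\big). \tag{7}$$
Indeed, the right side equals $-\mathcal T\kappa_k/(vJ)-sg/v=g-\psi_k(\xi+g)/J$.

### A.2 Products of Incoherent and Diagonal Matrices

Fix a sequence $K=K_n\ge1$. A sequence is *moderate* if it is $O(K^t)$ for some $t$. It is *small* if its product with $K^t$ tends to zero for every $t$. For constant $K$, these words mean $O(1)$ and $o(1)$. Smallness is preserved by finite sums, positive powers and moderate factors. We assume that $\mu$ is small. This holds in Theorem 2, and it holds with $K=1$, which we take whenever no stability is involved.

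We use the following terms for matrices that depend on $\xi$. Bounds on norms and entries are uniform in $\xi$.

- $Y$ is *negligible* if $\|Y\|_\sigma$ is moderate and $n^{-1}\mathbb E\sum_{a,e}Y_{ae}^4$ is small. It *concentrates* if $Y-\mathbb EY$ is negligible.
- $D=\operatorname{diag}(d(\xi))$ is *regular* if $d$ is $C^1$, and both $\max_c|d_c|$ and $\|\nabla d\|_\sigma$ are moderate. A regular $n\times n$ matrix is *centered* if $n^{-1}\sum_a|\mathbb ED_{aa}|$ is small.
- A *word* is a product of a fixed number of regular diagonal matrices and deterministic matrices of moderate spectral norm. It has $n$ rows, and its other dimensions are arbitrary.

The matrix $C$ is negligible, since $\sum_{a,c}C_{ac}^4\le\mu^2\beta n$. Sums and transposes of negligible matrices are negligible. If an $n\times n$ matrix $Y$ is negligible, then $n^{-1}\sum_a\mathbb EY_{aa}^2$ is small.

For $j=2,3$, the absolute row and column sums of $Y^{\circ j}$ are at most $\|Y\|_\sigma^j$. By the Schur test,
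$$\|Y^{\circ j}\|_\sigma\le\|Y\|_\sigma^j. \tag{8}$$

**Lemma 2.** *Let $Y$ be a word.*

*(a) At each regular diagonal factor $D$, write $Y=UDV$. Suppose that for each such factor there is a deterministic set $S$ such that $UI_S$ is negligible, and $I_{S^c}V$ either is negligible or has uniformly small entries. Then $Y$ concentrates.*

*(b) Suppose $Y=CDY_1$, where $D$ is centered and $Y_1$ is a word. Put $M=(\mathbb EY)^{\circ3}$. If $Y$ and $\tilde Y=Y_1M^TC$ both concentrate, then $Y$ is negligible.*

*Proof.* (a) The factor $D$ contributes $\sum_cU_{ac}V_{ce}\nabla d_c$ to $\nabla Y_{ae}$. Its squared norm is at most $\|\nabla d\|_\sigma^2(U^{\circ2}V^{\circ2})_{ae}$. By (4), it suffices to show that $n^{-1}\mathbb E\|U^{\circ2}V^{\circ2}\|_F^2$ is small. Split
$$U^{\circ2}V^{\circ2}=(UI_S)^{\circ2}V^{\circ2}+U^{\circ2}(I_{S^c}V)^{\circ2}.$$
Inequality (8) handles the first term, and also the second when $I_{S^c}V$ is negligible. In the remaining case, the second term has nonnegative, uniformly small entries. Their sum is at most $n\|U\|_\sigma^2\|V\|_\sigma^2$, which gives the required bound.

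(b) We have
$$\sum_{a,e}(\mathbb EY_{ae})^4=\mathbb E\operatorname{tr}(YM^T)=\mathbb E\operatorname{tr}(D\tilde Y)=\sum_a\mathbb ED_{aa}\,\mathbb E\tilde Y_{aa}+\sum_a\mathbb E\big[D_{aa}(\tilde Y-\mathbb E\tilde Y)_{aa}\big].$$
After division by $n$, the first sum is small because $D$ is centered, and the second because $\tilde Y$ concentrates. Thus $\mathbb EY$ is negligible, and so is $Y$. ∎

**Lemma 3.** *Let $t>i\ge0$. Consider a word of $n\times n$ matrices*
$$Y=(C\Delta_1)\cdots(C\Delta_t)\,M_0\,(\Delta_1'M_1)\cdots(\Delta_i'M_i),$$
*where the $\Delta_j$ are centered, the $\Delta_j'$ are regular and the $M_j$ are deterministic. Then $Y$ is negligible.*

*Proof.* We use induction on $t+i$. The factor to the left of $\Delta_j$ is $C$ or a word of type $(j-1,0)$. The factor to the left of $\Delta_j'$ has type $(t,j-1)$. All of these are negligible, so $Y$ concentrates by Lemma 2(a), with $S$ the full index set.

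Write $Y=C\Delta_1Y_1$ and form $\tilde Y$ as in Lemma 2(b). If $t=1$, then $\tilde Y$ is deterministic. Otherwise, the factor to the left of any diagonal factor in $\tilde Y$ is $C$, a shorter word of type $(\cdot,0)$, or a word of type $(t-1,j-1)$ with $j\le i<t$. These are negligible too. Hence $\tilde Y$ concentrates, and Lemma 2(b) applies. ∎

### A.3 Integration by Parts along the Reference Iteration

Put $g^k=r^k-\xi$. By (3),
$$g^1=-C\xi,\qquad g^{k+1}=C\big(f_k(r^k)-\xi\big).$$
Define the diagonal matrices
$$D_0=\operatorname{diag}\big(d_0(\xi_a)\big),\qquad D_k=\operatorname{diag}\big(d_k(\xi_a,g_a^k)\big),\qquad D_k'=\operatorname{diag}\big(f_k'(r_a^k)\big).$$
Then
$$\nabla_br^k=I+\sum_{i=1}^{k-1}(CD_{k-1}')\cdots(CD_{k-i}'),\qquad H^k:=\nabla g^k=(\nabla_br^k)G-I. \tag{9}$$
In particular $\|H^k\|_\sigma=O(1)$, so all these diagonal matrices are regular. Next define
$$T^1=-s_0C+CD_0,\qquad T^{k+1}=-s_kC+CD_k(T^k-v_kI),$$
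$$Z^0=G,\qquad Z^{k+1}=CD_kZ^k .$$
Since $CG=-\beta G$ and $v_{k+1}=\beta s_k$, induction gives
$$(T^k-v_kI)G=Z^k\qquad(k\ge1). \tag{10}$$

A *test map* is a $C^1$ map $\Psi:\mathbb R^n\to\mathbb R^n$, of polynomial growth together with its Jacobian, such that $n^{-1}\mathbb E(\|\Psi\|^2+\|\nabla\Psi\|_F^2)$ is moderate. We write $\langle\!\langle u_a\rangle\!\rangle=n^{-1}\sum_a\mathbb Eu_a$, and use $\approx$ for equality up to a small term. Inside these brackets, functions of $(\xi,g)$ are evaluated at $(\xi_a,g_a^k)$.

**Lemma 4.** *Fix $k\ge1$. Let $\Psi$ be a test map, and let $\zeta(\xi,g)$ be a fixed bounded $C^1$ function with bounded gradient. Then*
$$\langle\!\langle g_a^k\Psi_a\rangle\!\rangle\approx\langle\!\langle(T^k\nabla\Psi^T)_{aa}\rangle\!\rangle, \tag{11}$$
$$\frac1n\sum_a\big|\mathbb E\zeta(\xi_a,g_a^k)-\mathbb E\zeta(\Xi,\Gamma_k)\big|\approx0. \tag{12}$$
*In particular, $D_k$ and $D_k'$ are centered. If $\Psi$ is a $C^1$ function of $b$, then*
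$$v_k\langle\!\langle(\mathcal T\zeta)\Psi_a\rangle\!\rangle\approx-\langle\!\langle\zeta\,(Z^k\nabla_b\Psi^T)_{aa}\rangle\!\rangle. \tag{13}$$
*For $k=1$, the bound on $\mathbb E\|\nabla\Psi\|_F^2$ is not needed.*

*Proof.* The matrix $D_0$ is centered. Since $T^1=-C\operatorname{diag}(\kappa_0(\xi_a))$, Lemma 1 gives (11) for $k=1$ as an exact identity. Assume (11) at level $k$, and that the diagonal matrices of lower levels are centered.

*Step 1: three negligible matrices.* By their recursions, $T^k$ and $H^k$ are linear combinations of $C$ and of words of type $(t,0)$ in Lemma 3. They are therefore negligible. By (9) and (10),
$$T^k(H^k)^T-v_kI=Z^k(\nabla_br^k)^T-T^k+v_k(H^k)^T .$$
The first term on the right is a sum of words of type $(k,i)$ with $i<k$. Hence $T^k(H^k)^T-v_kI$ is negligible as well.

*Step 2: two identities.* Integration by parts in $\xi_a$ gives
$$\mathbb E[\psi(\xi_a)\zeta\Psi_a]=\mathbb E\big[(\partial_\xi\zeta+H_{aa}^k\partial_g\zeta)\Psi_a+\zeta\,\partial_a\Psi_a\big].$$
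The map $(\zeta\Psi_a)_a$ is again a test map. Applying (11) to it gives
$$\langle\!\langle g_a^k\zeta\Psi_a\rangle\!\rangle\approx\big\langle\!\big\langle\big(T_{aa}^k\partial_\xi\zeta+(T^k(H^k)^T)_{aa}\partial_g\zeta\big)\Psi_a+\zeta\,(T^k\nabla\Psi^T)_{aa}\big\rangle\!\big\rangle .$$
By Step 1 and Cauchy–Schwarz, these become
$$\langle\!\langle(\psi\zeta-\partial_\xi\zeta)\Psi_a\rangle\!\rangle\approx\langle\!\langle\zeta\,\partial_a\Psi_a\rangle\!\rangle, \tag{14}$$
$$\langle\!\langle(g\zeta-v_k\partial_g\zeta)\Psi_a\rangle\!\rangle\approx\langle\!\langle\zeta\,(T^k\nabla\Psi^T)_{aa}\rangle\!\rangle. \tag{15}$$
Subtract (15) from $v_k$ times (14), and use (10) with $\nabla\Psi=(\nabla_b\Psi)G$. This proves (13). For $k=1$, identity (11) is exact, so the errors involve only $\mathbb E\|\Psi\|^2$.

*Step 3: marginal laws.* For each $\xi$, let $\chi(\xi,\cdot)$ be the bounded solution of Stein's equation
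$$g\chi-v_k\partial_g\chi=\zeta(\xi,g)-\mathbb E\zeta(\xi,\Gamma_k).$$
The solution and its $g$-derivative are bounded by a constant times the supremum of the right side (Chen et al., 2011, Lemma 2.4). Applying this also to $\partial_\xi\zeta$ shows that $\chi$ has bounded gradient. Now use (15) with $\chi$ in place of $\zeta$, and with $\Psi_a$ the sign of the $a$-th difference in (12). This $\Psi$ is deterministic, so the right side vanishes and (12) follows. Taking $\zeta=d_k$ and $\zeta=f_k'(\xi+g)$ shows that $D_k$ and $D_k'$ are centered.

*Step 4: the next level.* Put $\Psi'=C\Psi$. Use (7), then apply (14) to $a_k$ and (15) to $d_k$:
$$\langle\!\langle g_a^{k+1}\Psi_a\rangle\!\rangle=\langle\!\langle(f_k(r_a^k)-\xi_a)\Psi_a'\rangle\!\rangle\approx\frac1n\mathbb E\operatorname{tr}\Big[\big(-s_kI+D_k(T^k-v_kI)\big)\nabla\Psi^TC\Big].$$
The right side equals $n^{-1}\mathbb E\operatorname{tr}(T^{k+1}\nabla\Psi^T)$. This is (11) at level $k+1$. ∎

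**Lemma 5 (A criterion for not improving on $k$ iterations).** *Let $h\in[-1,1]^n$ be a $C^1$ Lipschitz function of $b$. If $k\ge2$, assume also that $h$ is a test map. If*
$$\langle\!\langle\,|(Z^k\nabla_bh^T)_{aa}|\,\rangle\!\rangle\to0,$$
*then $\liminf L_{\mathcal D}(h)\ge L_k^*$.*

*Proof.* Consider the law of $(h_a,\xi_a,g_a^k)$ with $a$ uniform. These laws are tight, since $\mathbb E\|g^k\|^2=O(n)$. Pass to a subsequence along which the loss tends to its lower limit and the laws converge to some $\nu$. By (12), the last two coordinates have the law of $(\Xi,\Gamma_k)$ under $\nu$.

Take $\zeta\in C_c^\infty(\mathbb R^2)$ and a nonnegative $\chi\in C^1[-1,1]$. Identity (13) with $\Psi_a=\chi(h_a)$ gives
$$\int\chi(t)\,\mathcal T\zeta(\xi,g)\,d\nu=0 .$$
Let $\nu_\chi$ be the $(r,\xi)$-marginal of $\chi(t)\nu$. By (6), the locally finite measure $\nu_\chi/q$ has zero distributional derivative in $\xi$. It is therefore the product of a measure in $r$ and Lebesgue measure in $\xi$.

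Since $\chi$ is arbitrary, the conditional law of $\xi$ given $(t,r)$ under $\nu$ is that of $\Xi$ given $R_k=r$. As $X$ and $R_k$ are independent given $\Xi$,
$$\int\tilde\ell(t,\xi)\,d\nu=\int\mathbb E[\ell(t,X)\mid R_k=r]\,d\nu\ge L_k^*. \qquad∎$$

### A.4 Approximation Error Bounds

**Proof of Theorem 1.** For each $n$, mollify all activations so finely that the output changes uniformly by at most $1/n$. This preserves their Lipschitz bounds, the output range and the path norm. The Jacobian satisfies $|\nabla_bh|\le\Pi$ entrywise, where $\Pi=|W^L|\cdots|W^1|$ is deterministic.

The entry $Z_{ac}^1=\sum_eC_{ae}d_0(\xi_e)G_{ec}$ is a sum of independent centered variables. Its second moment is $O(\mu^2\sum_eG_{ec}^2)=O(\mu^2)$. Therefore
$$\mathbb E|(Z^1\nabla_bh^T)_{aa}|\le\sum_c\Pi_{ac}\,\mathbb E|Z_{ac}^1|=O(\mu P(h)),$$
uniformly in $a$. Lemma 5 with $k=1$ completes the proof. ∎

For Theorem 2, consider first a network of fixed depth whose spectral norms are moderate, and whose activations are all $C^2$ with uniformly moderate second derivatives. Put
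$$\Lambda_l=\operatorname{diag}\big((\phi^l)'(W^lh^{l-1})\big),\qquad N_l=W^l\Lambda_{l-1}W^{l-1}\cdots\Lambda_1W^1,\qquad p^l=|W^l|\cdots|W^1|\mathbf 1 .$$
Thus $N_l$ is the Jacobian in $b$ of the input to layer $l$, and $p_e^l$ is the path norm of its neuron $e$. The matrices $\Lambda_l$ are regular. Call a deterministic set $S$ of neurons in layer $l$ *$k$-light* if $\mu^k\max_{e\in S}p_e^l$ is small.

**Lemma 6 (Light neurons).** *For every $k\ge0$, every layer $l$ and every $k$-light set $S$ in that layer, the matrix $Y=Z^kN_l^TI_S$ is negligible.*

*Proof.* For $k=0$ and $e\in S$, we have $|Y_{ae}|\le(1+\mu)p_e^l$, which is small. Also $\|Y\|_F^2\le n\|Y\|_\sigma^2$, so $Y$ is negligible.

Let $k\ge1$. We use induction on $k$ and, for fixed $k$, on $l$. Choose a small positive sequence $\theta$ with $p_e^l\le\theta\mu^{-k}$ for all $e\in S$. For $1\le t<l$, write
$$N_l=Q_t\Lambda_tN_t,\qquad Q_t=W^l\Lambda_{l-1}\cdots W^{t+1}.$$
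The activations are 1-Lipschitz, so
$$\sum_c|(Q_t)_{ec}|\,p_c^t\le p_e^l\le\theta\mu^{-k}\qquad(e\in S). \tag{16}$$
We verify the two hypotheses of Lemma 2(b) for $Y=CD_{k-1}(Z^{k-1}N_l^TI_S)$.

*The word $Y$ concentrates.* At each diagonal factor within $Z^k$, the left factor is $C$ or is negligible by Lemma 3. At $\Lambda_t$, the left factor is $U=Z^kN_t^T$ and the right factor is $V=Q_t^TI_S$. The set
$$S_t=\{c:\ p_c^t\le\sqrt\theta\,\mu^{-k}\}$$
is $k$-light, so $UI_{S_t}$ is negligible by induction on $l$. By (16), all entries of $I_{S_t^c}V$ have absolute value at most $\sqrt\theta$. Lemma 2(a) applies.

*The word $\tilde Y$ concentrates.* The matrix $M=(\mathbb EY)^{\circ3}$ vanishes outside the columns in $S$, so
$$\tilde Y=Z^{k-1}N_l^TM^TC,\qquad\sum_{a,e}|M_{ae}|\le n\|\mathbb EY\|_\sigma^3 .$$
The diagonal factors within $Z^{k-1}$ are handled as before. At $\Lambda_t$, the factors are now $U=Z^{k-1}N_t^T$ and $V=Q_t^TM^TC$. The set
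$$S_t'=\{c:\ p_c^t\le\sqrt\theta\,\mu^{-(k-1)}\}$$
is $(k-1)$-light, so $UI_{S_t'}$ is negligible by induction on $k$.

By (16), every $e\in S$ satisfies $\sum_{c\notin S_t'}|(Q_t)_{ec}|\le\sqrt\theta/\mu$. The entries of $C$ are at most $\mu$ in absolute value, hence
$$\sum_{c\notin S_t'}\max_j|V_{cj}|\le\mu\sum_a\sum_{e\in S}|M_{ae}|\sum_{c\notin S_t'}|(Q_t)_{ec}|\le\sqrt\theta\,n\,\|\mathbb EY\|_\sigma^3 .$$
Since $\sum_jV_{cj}^4\le\|V\|_\sigma^3\max_j|V_{cj}|$, the rows of $V$ outside $S_t'$ form a negligible matrix. Lemma 2(a) shows that $\tilde Y$ concentrates, and Lemma 2(b) finishes the proof. ∎

**Proof of Theorem 2.** The hypothesis implies that $\mu$ and $\mu^kP(h)$ are small. Fix $\varepsilon>0$ and mollify the at most $Kn$ exceptional activations at scale $\varepsilon K^{-L}$. Each changes uniformly by at most $\varepsilon K^{-L}$ and acquires a moderate second derivative. The output changes in Euclidean norm by at most
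$$LK^{L-1}\cdot\varepsilon K^{-L}\sqrt{Kn}\le L\varepsilon\sqrt n .$$
The loss therefore changes by $O(\varepsilon)$, and the path norm is unchanged.

In the smoothed network the whole last layer is $k$-light. By Lemma 6, $Z^k\nabla_bh^T=Z^kN_L^T\Lambda_L$ is negligible. The output is a test map, so Lemma 5 applies. Letting $\varepsilon\to0$ proves the theorem. ∎

**Proof of Proposition 1.** Approximate a nearly optimal measurable decision rule in $L_1$ of the law of $R_k$. This gives a Lipschitz $\phi:\mathbb R\to[-1,1]$ with $\mathbb E\ell(\phi(R_k),X)\le L_k^*+\varepsilon$. Take $h=\phi(r^k)$. By (12), the averaged law of $(\xi_a,g_a^k)$ converges weakly to that of $(\Xi,\Gamma_k)$. Thus $L_{\mathcal D}(h)\to\mathbb E\ell(\phi(R_k),X)$.

Carry $b$ through $n$ identity neurons, and absorb the Lipschitz constants of $\phi$ and the $f_i$ into the weights. This gives a network of the form (1) with depth $k$ and bounded spectral norms. Each path uses $C$ at most $k-1$ times, and $\|C\|_\infty\le\sqrt n\,\|C\|_\sigma$. Hence $P(h)=O(n^{(k-1)/2})$. ∎

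**Proof of Theorem 3.** For $\alpha<k/2$, the quantity $\mu^k(1+n^\alpha)$ decays polynomially in $n$. Theorem 2, applied to near-minimizers, gives $\liminf\mathcal A(\mathcal H_\alpha)\ge L_k^*$. For $\alpha>(k-1)/2$ and any $\varepsilon>0$, the networks of Proposition 1, padded with identity layers, eventually belong to $\mathcal H_\alpha$. ∎

### A.5 Necessity of Stability

**Proof of Proposition 2.** Index coordinates by binary vectors, so that $C_{ac}=n^{-1/2}(-1)^{a\cdot c}$. Then $C^2=I$ and $\operatorname{tr}C=0$. Thus $I-C=A^TA$ for a matrix $A$ as in Assumption 1, and $Cb=-b$. Put $u=Cf_1(b)$ and $F=C(u\circ b)$, where $\circ$ is the entrywise product. The convolution theorem gives
$$F_j=-\frac1{\sqrt n}\sum_cf_1(b_c)\,b_{c\oplus j}. \tag{17}$$

The entries of $b$ are uniformly sub-Gaussian. Together with (12) and $\mathbb Ef_1(R_1)=0$, this gives $\|\mathbb Eu\|^2=o(n)$. By (4), the entries of $u-\mathbb Eu$ have bounded fourth moments. Since $\nabla_bF=C\operatorname{diag}(b)CD_1'+C\operatorname{diag}(u)$, it follows that $F$ is a test map. Moreover,
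$$Z^2\nabla_bF^T=CD_1CD_0(I-C)D_1'C\operatorname{diag}(b)\,C+Z^2\operatorname{diag}(u)\,C. \tag{18}$$

Let $\tau_N$ be a bounded, smooth, nondecreasing, 1-Lipschitz function equal to the identity on $[-N,N]$. In (18), replace $\operatorname{diag}(u)$ by $\operatorname{diag}(\tau_N(u))$, and $\operatorname{diag}(b)$ by the centered matrix $B=\operatorname{diag}(\tau_N(b))-\mathbb E\tau_N(R_1)\,I$. By the moment bounds above, the resulting error, measured by $\limsup_nn^{-1}\mathbb E\|\cdot\|_F^2$, tends to zero as $N\to\infty$.

After this replacement, the second term of (18) is negligible by Lemma 3. For the first term, put
$$c_0=\mathbb E[d_0(\Xi)f_1'(R_1)],\qquad c_{1,N}=\mathbb E[d_1(\Xi,\Gamma_1)\tau_N(R_1)].$$
By (12), the matrices $\Delta=D_0D_1'-c_0I$ and $\Delta'=D_1B-c_{1,N}I$ are centered. Using $C^2=I$, the first term equals
$$c_0c_{1,N}I+c_0C\Delta'C+CD_1C\Delta CBC-CD_1CD_0CD_1'CBC .$$
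The last three summands are negligible by Lemma 3. Letting $N\to\infty$, we obtain
$$\langle\!\langle\,|(Z^2\nabla_bF^T)_{aa}-c_0c_1|\,\rangle\!\rangle\to0,\qquad c_1=\mathbb E[d_1(\Xi,\Gamma_1)R_1]. \tag{19}$$

Both constants are nonzero. By Lemma 1, $c_0=-\mathbb E[\Xi f_1(R_1)]=s_1-s_0<0$. In the notation of that lemma, $\operatorname{Var}(\Xi\mid R)=\tau^2+\vartheta^2\operatorname{Var}(X\mid R)$. Hence $c_1$ is a positive multiple of
$$\mathbb E[R_1\operatorname{Var}(X\mid R_1)]=\mathbb EX^3-\mathbb E[R_1\eta_1(R_1)^2].$$
With $w=\sigma^2+v_1$, we have $|\eta_1'|\le1/w$ and $\eta_1(0)=O(1/w)$. The last expectation is therefore $O(w^{-1/2})$, and $c_1\ne0$ for large $\sigma$.

Now take $k=2$ and $\zeta=(1+\sigma^2/v_2)\kappa_2-\sigma^2$. By (5) and Lemma 1,
$$\mathcal T\zeta=\mathbb E[X\mid\Xi=\xi]-\eta_2(\xi+g),\qquad\mathbb E\zeta(\Xi,\Gamma_2)=\frac{v_2L_2^*}{\sigma^2+v_2}.$$
Equations (12), (13) and (19) give
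$$\langle\!\langle(x_a-\eta_2(r_a^2))F_a\rangle\!\rangle\to-\frac{c_0c_1L_2^*}{\sigma^2+v_2}\ne0 .$$
Since $\mathbb E\|F\|^2=O(n)$, for a small fixed $t$ of the appropriate sign the upper limit of the squared loss of $\eta_2(r^2)+tF$ is below $L_2^*$. Clipping to $[-1,1]$ does not increase the loss.

It remains to realize this estimator. Clip $b_c$ and $f_1(b_c)$ in (17) at $\pm\log n$. By their sub-Gaussian tails, this changes the loss by $o(1)$. Compute each product through $4pq=(p+q)^2-(p-q)^2$, using two neurons whose activation is $t^2/(4\log n)$ on $[-2\log n,2\log n]$ and constant outside. Each product has path norm $O(\log n)$, so (17) has path norm $O(\sqrt n\log n)$. The term $\eta_2(r^2)$ costs $O(\sqrt n)$. The network has three layers and $O(n^2)$ neurons. ∎

### A.6 Generalization Error

**Proof of Theorem 4.** Every $h\in\mathcal F_k$ is $O(1)$-Lipschitz in $\xi$. Condition on the $mn$ entries of the training vectors $\xi$. The signal entries are then independent, so by Hoeffding's lemma $L_S(h)$ is sub-Gaussian about its conditional mean, with variance parameter $O(1/(mn))$.

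That conditional mean is an average of values of $\tilde\ell$, and is $O((mn)^{-1/2})$-Lipschitz in the $mn$ entries. By Gaussian concentration, $L_S(h)-L_{\mathcal D}(h)$ is also sub-Gaussian with variance parameter $O(1/(mn))$.

The admissible weights have an $\varepsilon$-net in spectral norm of size $(O(1)/\varepsilon)^{kn^2}$. Moving each weight matrix by at most $\varepsilon$ changes the loss of a sample by $O(\varepsilon(1+\|b\|/\sqrt n))$. The maximal inequality for sub-Gaussian variables therefore gives
$$\mathcal G(\mathcal F_k)=O\Big(\varepsilon+\sqrt{(n/m)\log(2/\varepsilon)}\Big).$$
Take $\varepsilon=\sqrt{n/m}$.

The choice $W^l=C$ and (12) give $\limsup\mathcal A(\mathcal F_k)\le L_{k+1}^*$. Also $\mathcal E(\mathcal F_k)\ge0$ and $\mathbb E\,\mathcal E(\mathcal F_k)\le\mathcal G(\mathcal F_k)$. Since $L_{k+1}^*<L_k^*$, Markov's inequality completes part 1.

If part 2 failed, some subsequence of $K$-stable networks of depth $L$ would have $\mu^kP(h)\to0$ and expected loss at most $(L_k^*+L_{k+1}^*)/2<L_k^*$. This contradicts Theorem 2. ∎
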